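# HOW MANY SCENARIOS CERTIFY THE EFFICIENT FRONT IN MULTIOBJECTIVE GENERALIZED FRACTIONAL PROGRAMMING?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Rong certify one weakly efficient solution of a multiobjective generalized fractional program in $n$ variables with at most $n+1$ scenarios per objective. We ask how many scenarios certify the whole front to accuracy $\varepsilon$. We assume that their sufficient condition holds at every weakly efficient solution, and we normalize the feasible set, the ratios, and the range and Lipschitz constant of the denominators. For two objectives the worst-case number is $\Theta(n\varepsilon^{-(n+1)/(n+2)})$, with absolute constants. For fixed $p\ge2$ objectives it has order $n\varepsilon^{-(p-1)+\Theta(1/n)}$. These lower bounds use nonconvex data. For affine numerators and denominators the order is $n\varepsilon^{-(p-1)}$ as soon as $n\ge\ln^3(1/\varepsilon)$. In contrast, $O(n\varepsilon^{-(p-1)/2})$ scenarios suffice when the denominators do not depend on the decision.

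**Key words:** multiobjective generalized fractional programming, optimality conditions, generalized convexity, scenario reduction, lower bounds

**Mathematics Subject Classification:** 90C29, 90C32, 90C46, 90C47

## 1 Introduction

This paper concerns the problem

$$\text{(FVP)}\qquad \min\ E(x)=(E_1(x),\dots,E_p(x))^T\quad\text{s.t.}\quad x\in S=\{x\in X: g(x)\le0\},$$

where

$$E_i(x)=\max_{y\in Y}\frac{F_i(x,y)}{H_i(x,y)},\qquad i=1,\dots,p.$$

The elements of $Y$ are called scenarios. Our assumptions are:

(a) $X\subset\mathbb R^n$ is convex, $Y$ is compact, $g:\mathbb R^n\to\mathbb R^r$ is continuously differentiable, $F_i$ and $H_i$ are locally Lipschitz in $x$, and the maxima are attained;

(b) $0\le F_i\le H_i$ and $1/2\le H_i\le2$ on $S\times Y$;

(c) for some norm $\|\cdot\|$ on $\mathbb R^n$, the set $S$ has diameter at most 1 and every $H_i(\cdot,y)$ is 1-Lipschitz on $S$.

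Conditions (b) and (c) fix a scale. The norm may depend on the problem, and no bound is placed on the derivatives of the numerators.

Optimality conditions that use at most $n+1$ scenarios go back to Schmitendorf [1]. Yuan et al. [2] treated minimax fractional programs under $(C,\alpha,\rho,d)$-convexity. Gao and Rong [3] then obtained necessary conditions and sufficient conditions for (FVP), with $F_i$ and $-H_i$ sums of a smooth and a convex function. Their multipliers and scenarios are chosen afresh at each weakly efficient solution. Combined with a grid on the front, as in Papadimitriou and Yannakakis [4], they certify the whole front to accuracy $\varepsilon$ with $O(n\varepsilon^{-(p-1)})$ scenarios.

For convex problems one multiplier serves a much larger part of the front. The rate $\varepsilon^{-(p-1)/2}$ of Dudley [5] and of Bronshtein and Ivanov [6] applies, and Ararat, Ulus and Umer [7] attain it algorithmically. Thang et al. [8] gave an outer approximation method for strictly quasiconvex objectives. Fairbrother, Goerigk and Khosravi [9] studied sufficient scenario sets for a single robust objective. We know of no earlier matching bounds for (FVP).

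We determine how far the grid bound can be improved. Call (FVP) *regular* if the sufficient condition of [3, Theorem 3.4] holds at every weakly efficient solution. Let $N_p(n,\varepsilon)$ be the worst-case number of scenarios needed for a regular problem satisfying (a)–(c), as made precise in Definition 2.7. For $p\ge2$, $n\ge1$ and $0<\varepsilon\le1/32$ we prove

$$c_p\,n\,\varepsilon^{-(p-1)+\frac{p(p-1)}{2(n+2)}}\ \le\ N_p(n,\varepsilon)\ \le\ c_p'\,n\,\varepsilon^{-(p-1)+\frac1{n+2}}.\tag{1.1}$$

Throughout, $c_p$ and $c_p'$ are positive constants depending only on $p$, which may change from line to line. Thus a power of $\varepsilon$ can be saved in every dimension, and for $p=2$ the saving is determined exactly. For affine data we prove the lower bound $c_pn\varepsilon^{-(p-1)+c_p'n^{-1/3}}$. So even for linear fractional ratios, only a constant factor can be saved once $n\ge\ln^3(1/\varepsilon)$.

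Section 2 collects the definitions. Section 3 proves the upper bound, and Section 4 constructs the examples.

## 2 Preliminaries

Let $Y_i(x)$ be the set of scenarios attaining $E_i(x)$, let $\Lambda^+$ be the unit simplex in $\mathbb R^p$, and let $\mathbf 1$ be the all-ones vector. We write $\partial$ for the Clarke subdifferential in $x$ and $N_X$ for the normal cone. A point $\bar x\in S$ is weakly efficient if no $x\in S$ has $E(x)<E(\bar x)$ in every component.

We use the Johnson–Lindenstrauss lemma in its inner product form.

**Lemma 2.1 ([10]).** *Given $B\ge2$ vectors in a Euclidean space and $0<\delta<1/2$, there is a linear map into a space of dimension $O(\delta^{-2}\ln B)$ that changes the inner product of any two of them, $u$ and $v$, by at most $\delta|u||v|$.*

As in [3], $C_{(x,z)}(\cdot)$ denotes a convex function on $\mathbb R^n$ with $C_{(x,z)}(0)=0$ that is nonpositive on $N_X(z)$ for $z\in S$. The functions $\alpha>0$ and $d\ge0$ are defined on $X\times X$, and $d$ vanishes exactly on the diagonal.

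**Definition 2.2 ([2]).** A function $\varphi$ is $(C,\alpha,\rho,d)$-convex at $\bar x$, where $\rho\in\mathbb R$, if
$$\varphi(x)-\varphi(\bar x)\ge\alpha(x,\bar x)\,C_{(x,\bar x)}(\xi)+\rho\,d(x,\bar x)\qquad(x\in X,\ \xi\in\partial\varphi(\bar x)).$$

**Definition 2.3.** Let $\bar x\in S$ and $e=E(\bar x)$. A *certificate* at $\bar x$ consists of $\lambda\in\Lambda^+$, $u\in\mathbb R^r_+$, an integer $s\le n+1$, scenarios $y^i_l\in Y_i(\bar x)$ and weights $t^i_l\ge0$ with $\sum_{l=1}^st^i_l=1$, such that the following hold.

(i) We have $u^Tg(\bar x)=0$ and
$$0\in\sum_{i,l}\lambda_it^i_l\big(\partial F_i(\bar x,y^i_l)+e_i\,\partial(-H_i)(\bar x,y^i_l)\big)+\sum_ju_j\nabla g_j(\bar x)+N_X(\bar x).$$

(ii) At $\bar x$, each $F_i(\cdot,y^i_l)$ is $(C,\alpha,\rho^i_l,d^i_l)$-convex, each $-H_i(\cdot,y^i_l)$ is $(C,\alpha,\bar\rho^i_l,\bar d^i_l)$-convex, and each $g_j$ is $(C,\beta_j,\rho_j,d_j)$-convex. Moreover, at every $(x,\bar x)$,
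$$\frac1\alpha\sum_{i,l}\lambda_it^i_l(\rho^i_ld^i_l+e_i\bar\rho^i_l\bar d^i_l)+\sum_j\frac{u_j\rho_jd_j}{\beta_j}\ge0.\tag{2.1}$$

These are the hypotheses of [3, Theorem 3.4]. A problem is *regular* if every weakly efficient solution has a certificate. The next lemma is the substance of the proof of that theorem.

**Lemma 2.4.** *Every certificate satisfies*
$$\mathcal L(x):=\sum_{i,l}\lambda_it^i_l\big(F_i(x,y^i_l)-e_iH_i(x,y^i_l)\big)\ge0\qquad(x\in S).\tag{2.2}$$

*Proof.* Take the subgradients and the normal vector $\zeta$ that realize (i). Divide the inequalities in (ii) by $\alpha$ or $\beta_j$, and add them with the weights in (i). Add $0\ge C_{(x,\bar x)}(\zeta)$ as well. By Jensen's inequality and $C_{(x,\bar x)}(0)=0$, the terms involving $C$ have a nonnegative sum. With (2.1) and $\mathcal L(\bar x)=0$, this gives
$$\frac{\mathcal L(x)}\alpha+\sum_j\frac{u_j(g_j(x)-g_j(\bar x))}{\beta_j}\ge0.$$
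The last sum is nonpositive on $S$. $\square$

**Remark 2.5.** Call a problem *affine* if $X$ is a polytope, $g\equiv-1$, $Y$ is finite, and all $F_i,H_i$ are affine in $x$. Affine problems are regular. Indeed, a weakly efficient $\bar x$ minimizes $\max_{i,y}(F_i-e_iH_i)$ over $X$, with value 0. Linear programming duality and Carathéodory's theorem give (i). Condition (ii) holds with $C_{(x,z)}(\xi)=\xi^T(x-z)$, $\alpha=1$ and every $\rho=0$.

We work with (2.2) rather than with the dual problem of [3], because the strong duality statement [3, Theorem 3.6] needs a correction.

**Example 2.6.** Disregard the normalization, and take $p=1$, $X=\mathbb R$, $Y=\{1,2\}$, $F=yx^2$, $H=y$ and $g=1-x$. The solution is $\bar x=1$, with $e=1$. The dual in [3] maximizes $\max_y(F(z,y)-eH(z,y))+ug(z)$ subject to stationarity at $z$ with scenarios from $Y_1(z)$. Every $z\ge1$ is dual feasible with $y=1$ and $u=2z$, and has value $2z-2$. Hence the dual is unbounded, although the data are convex.

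**Definition 2.7.** For a nonempty finite $Z\subset Y$, let $E^Z$ be the objective with the maxima taken over $Z$. The set $Z$ is *$\varepsilon$-sufficient* if there are no $x\in S$ and weakly efficient solution $\bar x$ of (FVP) with
$$E^Z(x)<E(\bar x)-\varepsilon\mathbf 1.$$
Let $N_p(n,\varepsilon)$ be the supremum, over regular problems satisfying (a)–(c), of the least size of an $\varepsilon$-sufficient set. Let $N_p^{\rm aff}(n,\varepsilon)$ be the same supremum over those that are affine.

If $Z$ is not $\varepsilon$-sufficient, then the data indexed by $Z$ define a problem in which some point of the original front is beaten by more than $\varepsilon$. No valid optimality condition or dual model using only these data can then certify the front. Our lower bounds therefore do not depend on the form of the certificates.

## 3 Optimality Conditions along the Front

In this section the problem is regular and satisfies (a)–(c). Fix a certificate at each weakly efficient solution $a$. For $x\in S$, let $w^a(x)\in\Lambda^+$ be the vector proportional to $\big(\lambda_i\sum_lt^i_lH_i(x,y^i_l)\big)_{i=1}^p$.

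**Lemma 3.1.** *We have $\|w^a(x)-w^a(x')\|_1\le4\|x-x'\|$. If $Z$ contains the scenarios of the certificate at $a$, then*
$$w^a(x)^T\big(E^Z(x)-E(a)\big)\ge0\qquad(x\in S).\tag{3.1}$$
*The same inequality holds with $E$ in place of $E^Z$.*

*Proof.* Before normalization, the vector is 1-Lipschitz in the $\ell_1$ norm and has norm at least $1/2$. This gives the first claim. For (3.1), insert $F_i(x,y^i_l)\le E_i^Z(x)H_i(x,y^i_l)$ into (2.2). Finally, $E\ge E^Z$. $\square$

A certificate thus acts like a supporting hyperplane whose normal depends on the competitor $x$. To control this dependence we first study a one-dimensional situation.

Let $A\subset S$ be finite. To each $a\in A$ attach a number $v_a$, an abscissa $\theta_a\in[-1,1]$, and a 4-Lipschitz function $k_a:S\to[-1,0]$. Assume that the abscissae are distinct, and put
$$\ell_a(\theta,x)=v_a+k_a(x)(\theta-\theta_a).$$

**Lemma 3.2.** *For $i=1,\dots,m$, let $a_i,b_i,c_i\in A$, $z_i\in\mathbb R$ and $x^i\in S$. Suppose that*

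- *$\theta_{a_i}<\theta_{b_i}<\theta_{c_i}$ for all $i$;*
- *$\theta_{c_i}\le\theta_{b_j}$ and $\theta_{b_i}\le\theta_{a_j}$ for $i<j$;*
- *$z_i\ge\ell_a(\theta_{b_i},x^i)$ for all $i$ and all $a\in\{a_1,c_1,\dots,a_m,c_m\}$.*

*Define the slopes*
$$\kappa_i^-=\frac{z_i-v_{a_i}}{\theta_{b_i}-\theta_{a_i}},\qquad\kappa_i^+=\frac{v_{c_i}-z_i}{\theta_{c_i}-\theta_{b_i}}.$$
*Then, for $0<\sigma\le1$,*
$$\sum_{i=1}^m(\kappa_i^+-\kappa_i^-)\le2\sigma m+(17/\sigma)^n.$$

*Proof.* By a volume comparison, a maximal $\sigma/8$-separated subset of $S$ has at most $(1+16/\sigma)^n$ points. Hence $S$ splits into at most $(17/\sigma)^n$ cells on which every $k_a$ varies by at most $\sigma$.

Let $i<j$, with $x^i$ and $x^j$ in the same cell. The third hypothesis gives $k_{c_i}(x^i)\ge\kappa_i^+$ and $k_{a_j}(x^j)\le\kappa_j^-$. Therefore
$$z_j\ge\ell_{c_i}(\theta_{b_j},x^j)\ge v_{c_i}+(\kappa_i^+-\sigma)(\theta_{b_j}-\theta_{c_i})\ge z_i+(\kappa_i^+-\sigma)(\theta_{b_j}-\theta_{b_i}),$$
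$$z_i\ge\ell_{a_j}(\theta_{b_i},x^i)\ge v_{a_j}-(\kappa_j^-+\sigma)(\theta_{a_j}-\theta_{b_i})\ge z_j-(\kappa_j^-+\sigma)(\theta_{b_j}-\theta_{b_i}).$$
It follows that $\kappa_i^+-\sigma\le\kappa_j^-+\sigma$.

So the nonempty intervals $(\kappa_i^-+\sigma,\kappa_i^+-\sigma)$ belonging to one cell are disjoint. They lie in $[-1,0]$, since $\kappa_i^-\ge k_{a_i}(x^i)\ge-1$ and $\kappa_i^+\le k_{c_i}(x^i)\le0$. Their total length is thus at most 1. Summing over the cells proves the lemma. $\square$

The next lemma uses bisection, as the sandwich algorithm for convex functions does [11]. Since our front need not be convex, its concave corners must also be counted.

**Lemma 3.3.** *Let $0<\gamma\le1$ and $\nu=(n+1)/(n+2)$. Suppose that*
$$\ell_a(\theta_b,b)\le v_b+\gamma\qquad(a,b\in A).\tag{3.2}$$
*Then there is $T\subset A$ with $|T|\le554\gamma^{-\nu}$ such that*
$$\max_{a\in T}\ell_a(\theta_b,x)\ge v_b-6\gamma\qquad(b\in A,\ x\in S).\tag{3.3}$$

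*Proof.* Applying (3.2) in both orders gives
$$-(\theta_b-\theta_a)-\gamma\le v_b-v_a\le\gamma\qquad(\theta_a<\theta_b).\tag{3.4}$$

Start with $T=\emptyset$ and the single active interval $[-2,2)$. In each round, first add to $T$ the leftmost and rightmost elements of $A$ in every active interval, if there are any. Then call an active interval *bad* if (3.3) fails for some $x$ and some $\theta_b$ in it. The halves of the bad intervals are the active intervals of the next round.

Consider a round in which the intervals have length $\tau$. For each bad interval fix a violating pair $b,x$, and let $a,c$ be its leftmost and rightmost elements. Since $b\notin T$, we have $\theta_a<\theta_b<\theta_c$. By (3.4),
$$v_b-6\gamma>\ell_a(\theta_b,x)\ge v_a-\tau\ge v_b-\gamma-\tau.$$
Hence $\tau>5\gamma$. In particular the process stops, and the final $T$ satisfies (3.3).

Put $\sigma=\gamma/\tau$ and $M=(17/\sigma)^n$. Let $\bar v$ be the height at $\theta_b$ of the chord from $(\theta_a,v_a)$ to $(\theta_c,v_c)$. We count two kinds of bad intervals in this round.

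*Intervals with $v_b\le\bar v+3\gamma$.* Suppose there are $m$ of them. Apply Lemma 3.2 with $z=v_b-6\gamma$ and the violating points $x$. Its third hypothesis holds because all the elements $a,c$ are already in $T$. For each interval,
$$\kappa^+-\kappa^-=(\bar v-z)\Big(\frac1{\theta_b-\theta_a}+\frac1{\theta_c-\theta_b}\Big)\ge12\sigma.$$
Thus $m\le M/(10\sigma)$.

*Intervals with $v_b>\bar v+3\gamma$.* If there are any, keep $m$ of them, at least half, with no two adjacent. Draw the polygonal line through their $3m$ points $(\theta,v)$, and measure its edges by horizontal length. Let $W$ be the sum of the reciprocal lengths of the $2m$ edges inside the triples, so that $W\ge4m/\tau$. The edges between triples have length at least $\tau$, so their reciprocal lengths sum to at most $W/4$.

The *turn* at a vertex is the outgoing slope minus the incoming slope. The turns at the $m$ middle vertices sum to at most $-3\gamma W$.

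Apply Lemma 3.2 to the other $2m-2$ interior vertices. At such a vertex $b'$, use its two neighbours, $z=v_{b'}+\gamma$ and $x=b'$. The third hypothesis is (3.2). The turn at $b'$ equals $\kappa^+-\kappa^-$ plus $\gamma$ times the sum of the reciprocal lengths of its two edges.

All turns together sum to the last slope minus the first. By (3.4), this is at least $-1$ minus $\gamma$ times the sum of the reciprocal lengths of the first and last edges. In these error terms and the preceding ones, each edge inside a triple occurs once in total, and each edge between triples occurs twice. Consequently
$$-1\le-3\gamma W+(4\sigma m+M)+\tfrac32\gamma W.$$
Since $\gamma W\ge4\sigma m$, we obtain $2\sigma m\le M+1$, and so $m\le M/\sigma$.

The number of bad intervals of length $\tau$ is therefore at most $3M/\sigma\le(17\tau/\gamma)^{n+1}$. It is also at most $4/\tau$. Use the first bound for $\tau\le\gamma^\nu/17$ and the second otherwise. The two geometric sums give at most $2\gamma^{-\nu}+136\gamma^{-\nu}$ bad intervals in all. Hence $|T|\le2(1+276\gamma^{-\nu})\le554\gamma^{-\nu}$. $\square$

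**Theorem 3.4.** *Let $p\ge2$ and $0<\varepsilon\le1$. In every regular problem satisfying (a)–(c), the scenarios of at most $c_p'\varepsilon^{-(p-1)+1/(n+2)}$ certificates suffice to form an $\varepsilon$-sufficient set, provided that a weakly efficient solution exists. Consequently*
$$N_p(n,\varepsilon)\le c_p'\,n\,\varepsilon^{-(p-1)+1/(n+2)}.$$

*Proof.* If there is no weakly efficient solution, any one scenario is $\varepsilon$-sufficient. Otherwise put $\gamma=\varepsilon/9$, and map each weakly efficient $a$ to $(E_i(a)-E_p(a))_{i<p}\in[-1,1]^{p-1}$. Take a grid of half-open cubes of side $\gamma$, and choose one representative from every cube that is met.

If $\bar x$ has representative $b$, then $|E_p(\bar x)-E_p(b)|\le\gamma$, since otherwise one of the two points would strictly dominate the other. Hence $\|E(\bar x)-E(b)\|_\infty\le2\gamma$.

Group the cubes into at most $(3/\gamma)^{p-2}$ rows parallel to the first axis. For the set $A$ of representatives in one row, put
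$$\theta_a=E_1(a)-E_p(a),\qquad v_a=E_p(a),\qquad k_a=-w_1^a.$$
Since $w^a(x)\in\Lambda^+$,
$$\big|w^a(x)^T(E(b)-E(a))-(v_b-\ell_a(\theta_b,x))\big|\le\gamma\qquad(a,b\in A,\ x\in S).$$
With Lemma 3.1 at $x=b$, this gives (3.2). Apply Lemma 3.3 in every row, and let $Z$ consist of the scenarios of the selected certificates. Each certificate contributes at most $p(n+1)$ scenarios.

For every weakly efficient $\bar x$ and every $x\in S$, some selected $a$ satisfies
$$w^a(x)^T(E(\bar x)-E(a))\le2\gamma+\gamma+6\gamma=\varepsilon.$$
So $E^Z(x)<E(\bar x)-\varepsilon\mathbf 1$ would contradict (3.1). $\square$

**Remark 3.5.** If the denominators do not depend on $x$, then neither does $w^a$, and the argument of [5, 6] applies. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. By Lemma 3.1,
$$(w^a)^T(E(b)-E(a))\le(w^a-w^b)^T(E(b)-E(a))\le\tfrac14\big|\Pi(E(b)-w^b)-\Pi(E(a)-w^a)\big|^2.$$
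A $\sqrt\varepsilon$-net of the points $\Pi(E(a)-w^a)$ therefore gives an $\varepsilon$-sufficient set of size at most $c_p'n\varepsilon^{-(p-1)/2}$.

## 4 Lower Bounds

Throughout this section $p\ge2$ and $0<\varepsilon\le1/32$. Both constructions start from a finite table. It consists of a finite set $J$, points $e^j\in[\frac12,\frac9{16}]^{p-1}\times[\frac7{16},\frac12]$, weights $\lambda^j\in\Lambda^+$ and numbers $h_i(j,k)\in[\frac34,\frac54]$, for $j,k\in J$, such that
$$D(j,k):=\sum_{i=1}^p\lambda_i^jh_i(j,k)(e_i^k-e_i^j)\ge4\varepsilon\qquad\text{whenever }j\ne k.\tag{4.1}$$

Let $L\ge2$ be even and let $Y=J\times\{1,\dots,L\}$. Let $\Omega\subset\mathbb R^L$ consist of 0 and the $\pm1$ vectors with zero sum. For $(k,\omega)\in J\times\Omega$ and $(j,l)\in Y$, set
$$R_i(k,\omega;j,l)=e_i^k-\frac{D(j,k)-2\varepsilon\omega_l}{h_i(j,k)}.$$
Since $0\le D\le5/64$, these numbers lie in $[\frac14,\frac34]$. For all $j,k,\omega$,
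$$\frac1L\sum_{i,l}\lambda_i^jh_i(j,k)\big(R_i(k,\omega;j,l)-e_i^j\big)=0.\tag{4.2}$$
Also, since $D(k,k)=0$,
$$\max_{j,l}R_i(k,0;j,l)=e_i^k,\qquad\max_{j,l}R_i(k,\omega;j,l)>e_i^k\quad(\omega\ne0).\tag{4.3}$$

**Lemma 4.1.** *Suppose that a problem with scenario set $Y$ has feasible points $x^{k,\omega}$ at which the ratios equal $R_i(k,\omega;j,l)$, and that all $x^{k,0}$ are weakly efficient. Then every $\varepsilon$-sufficient set has at least $L|J|/2$ elements.*

*Proof.* Suppose that, for some $k$, a set $Z$ contains at most $L/2$ of the scenarios $(k,l)$. Choose $\omega\in\Omega$ equal to $-1$ at these indices $l$. Then $D(j,k)-2\varepsilon\omega_l\ge2\varepsilon$ for every $(j,l)\in Z$. Hence $E^Z(x^{k,\omega})\le E(x^{k,0})-\frac85\varepsilon\mathbf 1$, and $Z$ is not $\varepsilon$-sufficient. $\square$

In the first construction, the denominators separate nearby points of the front and curvature separates distant ones.

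**Theorem 4.2.** *For every $n\ge1$ there is a regular problem satisfying (a)–(c), with $S=X=[0,1]^n$, finite $Y$ and $C^\infty$ data, in which every $\varepsilon$-sufficient set has at least $c_pn\varepsilon^{-\chi}$ elements. Here*
$$\chi=\frac{p-1}2+\frac12\sum_{i=1}^{p-1}\Big(\frac n{n+2}\Big)^i\ \ge\ p-1-\frac{p(p-1)}{2(n+2)}.$$

*Proof.* **The table.** Put $\beta=4^{-p}/24$ and $B=8p/\beta$. Let $a_0=0$ and, for $1\le i<p$, put
$$a_i=\frac12\Big(1-\Big(\frac n{n+2}\Big)^i\Big),\quad b_i=\lceil\varepsilon^{-(a_i-a_{i-1})}\rceil,\quad q_i=b_1\cdots b_i,\quad P_i=b_i^n,\quad\delta_i=B\varepsilon q_i.$$
Then $\chi=\sum_{i=1}^{p-1}(1-a_i)$ and $a_i\le i/(n+2)$, which gives the stated inequality for $\chi$. We also have $\varepsilon^{-a_i}\le q_i\le2^i\varepsilon^{-a_i}$ and $n(a_i-a_{i-1})+2a_i=1$. Hence
$$P_i\delta_i\ge B/q_i.\tag{4.4}$$

Let $J$ be the set of $j\in\mathbb Z^{p-1}$ for which every $\theta_i^j:=\delta_ij_i$ lies in $[0,\frac1{16p}]$. Then $|J|\ge\prod_i(16p\delta_i)^{-1}\ge c_p\varepsilon^{-\chi}$. Define
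$$e_i^j=\tfrac12+\theta_i^j\quad(i<p),\qquad e_p^j=\tfrac12-\sum_{i<p}\big(\theta_i^j-(\theta_i^j)^2\big).$$
Let $\mu^j=(1-2\theta_1^j,\dots,1-2\theta_{p-1}^j,1)$ and $\lambda^j=\mu^j/\|\mu^j\|_1$.

Let $\phi_i:\mathbb Z\to\{-1,0,1\}$ be $P_i$-periodic, with $\phi_i(m)=\operatorname{sgn}m$ for $|m|<P_i/2$. Put
$$h_i(j,k)=1+\frac\beta{q_i}\phi_i(k_i-j_i)\quad(i<p),\qquad h_p=1.$$
Writing $\Delta_i=\theta_i^k-\theta_i^j$, we find
$$\|\mu^j\|_1D(j,k)=\sum_{i<p}\Big(\Delta_i^2+\mu_i^j\frac\beta{q_i}\phi_i(k_i-j_i)\Delta_i\Big).$$

A term with $k_i=j_i$ vanishes. If $0<|k_i-j_i|<P_i/2$, the term is at least $\beta\delta_i/(2q_i)=4p\varepsilon$. In the remaining case, (4.4) gives $|\Delta_i|\ge2\beta/q_i$, so the term is at least $|\Delta_i|(|\Delta_i|-\beta/q_i)\ge\beta\delta_i/q_i$. Since $\|\mu^j\|_1\le p$, condition (4.1) holds.

**The denominators.** Fix bijections $z_i:\mathbb Z/P_i\mathbb Z\to\{0,\dots,b_i-1\}^n$, and give $k\in J$ the site
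$$\xi(k)=\tfrac12\mathbf 1+\sum_{i<p}\frac{4^{-i}}{q_i}z_i(k_i)\in[\tfrac12,\tfrac56]^n.$$
Different indices may share a site. Suppose that $h_i(j,k)\ne h_i(j,k')$, and let $\iota\le i$ be the first index with $k_\iota\not\equiv k'_\iota\pmod{P_\iota}$. Then
$$\|\xi(k)-\xi(k')\|_\infty\ge\frac1{q_\iota}\Big(4^{-\iota}-\sum_{m>\iota}4^{-m}\Big)\ge\frac{2\cdot4^{-p}}{3q_i}=\frac{16\beta}{q_i}.$$
Thus $h_i(j,\cdot)$ is a $\frac18$-Lipschitz function of the site in the maximum norm.

Extend this function as a constant to sufficiently small balls around the sites. The result is $\frac14$-Lipschitz. Extend it to $\mathbb R^n$ with the same Lipschitz constant, truncate it to $[\frac34,\frac54]$, and mollify with a small radius. We obtain a smooth $\frac14$-Lipschitz function $\tilde h_{ij}$ that equals $h_i(j,k)$ near $\xi(k)$. Set
$$H_i(x,(j,l))=(1+x_1/4)\,\tilde h_{ij}(x).$$
On $X$, this function is 1-Lipschitz in the maximum norm and takes values in $[\frac34,\frac{25}{16}]$.

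**The numerators.** Let $L$ be the even member of $\{n,n+1\}$. Choose pairwise disjoint closed balls $U^{k,\omega}\subset\operatorname{int}X$, with centres $x^{k,\omega}$, on which $\tilde h_{ij}=h_i(j,k)$ for all $i,j$. Let $\psi^{k,\omega}:\mathbb R^n\to[0,1]$ be smooth, supported in $U^{k,\omega}$, and equal to 1 exactly at the centre. Take $g\equiv-1$ and define $F_i$ by
$$\frac{F_i(x,(j,l))}{H_i(x,(j,l))}=1-\sum_{k,\omega}\psi^{k,\omega}(x)\big(1-R_i(k,\omega;j,l)\big).$$
Conditions (a)–(c) hold. By (4.3), every point other than the points $x^{k,0}$ is strictly dominated by one of them.

**The certificates.** Fix $j$ and let $\bar x=x^{j,0}$. Take $\lambda=\lambda^j$, $u=0$, $s=L$, $t^i_l=1/L$ and $y^i_l=(j,l)$. These scenarios are active at $\bar x$. Let $\mathcal L$ be the corresponding function in (2.2).

On $U^{k,\omega}$ the ratios are at least $R_i(k,\omega;j,l)$, so $\mathcal L\ge0$ there by (4.2). Outside the balls all ratios equal 1, so $\mathcal L>0$. It follows that $\bar x$ is weakly efficient. Since $\mathcal L(\bar x)=0$ and $\bar x$ is interior, $\nabla\mathcal L(\bar x)=0$. This is condition (i).

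For (ii), take $\alpha=1$ and
$$C_{(x,z)}(\zeta)=\Gamma z_1(1-z_1)\|x-z\|_\infty\,\zeta_1,$$
where $\Gamma>0$. This is linear in $\zeta$ and vanishes on $N_X(z)$.

Let $\varphi$ be any of the functions $F_i(\cdot,(j,l))$ and $-H_i(\cdot,(j,l))$. The ratios and $\tilde h_{ij}$ have zero gradient at $\bar x$, so the factor $1+x_1/4$ makes $\partial\varphi/\partial x_1(\bar x)\ne0$. These finitely many functions are Lipschitz on $X$. Hence, for large $\Gamma$, each residual
$$\varphi(x)-\varphi(\bar x)-C_{(x,\bar x)}(\nabla\varphi(\bar x))$$
has a constant nonzero sign on $X\setminus\{\bar x\}$. Let $\rho$ be this sign and let $d(x,\bar x)$ be the absolute value of the residual. For $z\ne\bar x$, put $d(x,z)=\|x-z\|_\infty$.

Definition 2.2 then holds with equality, and it holds for $g$ with $\rho=0$. The left side of (2.1) equals
$$\mathcal L(x)-C_{(x,\bar x)}(\nabla\mathcal L(\bar x))=\mathcal L(x)\ge0.$$
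So the problem is regular, and Lemma 4.1 completes the proof. $\square$

The last step uses the freedom to fit generalized convexity parameters to a desired inequality, which is familiar from the study of invexity [12]. Affine data offer no such freedom. For them we need a matrix of small rank that records a linear order with a large margin.

The first step of the next proof is the standard $O(\ln^3N)$ bound on the approximate rank of the greater-than matrix; compare [13]. The second step was suggested by multiscale constructions of vertical curves in the Heisenberg group [14].

**Lemma 4.3.** *There is an absolute constant $c_0\ge1$ such that, for all integers $m\ge c_0$ and $N\ge1$, some $N\times N$ matrix $K$ of rank at most $m$ has entries in $[-\frac14,\frac14]$ and satisfies*
$$K(a,b)\operatorname{sgn}(b-a)\ge c_0^{-1}N^{-c_0m^{-1/3}}\qquad(a\ne b).$$

*Proof.* Order the binary strings of length $s$ lexicographically. Let $u_a$ be the indicator vector of the prefixes of $a$ that are followed in $a$ by 0, and let $v_a$ be that of the prefixes followed by 1. Then $\langle u_a,v_b\rangle$ is 1 if $a<b$ and 0 otherwise. Hence
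$$\operatorname{sgn}(b-a)=\langle(u_a,-v_a),(v_b,u_b)\rangle,$$
and both vectors have length $\sqrt s$. Lemma 2.1 with $\delta=1/(8s)$ gives a $2^s\times2^s$ matrix $G$ of rank $O(s^3)$ with $|G(a,b)-\operatorname{sgn}(b-a)|\le1/8$. For $m$ above an absolute constant, choose $s\ge1$ of order $m^{1/3}$ so that this rank is at most $m-2$.

Now use these strings as letters. Consider words $a=(a_0,\dots,a_Q)$ in lexicographic order, where $Q=\lfloor(\log_2N)/s\rfloor$. There are at least $N$ words. Put
$$K'(a,b)=\sum_{i\le j}10^{-i-j}\big(G(a_i,b_j)-G(b_i,b_j)\big)+\sum_{i>j}10^{-i-j}\big(G(a_i,b_j)-G(a_i,a_j)\big).$$
The matrix $\sum_{i,j}10^{-i-j}G(a_i,b_j)$ factors through $G$. The remaining terms form a function of $a$ plus a function of $b$. Thus $\operatorname{rank}K'\le m$. Each difference has absolute value at most $9/4$, so $|K'|\le\frac94\cdot\frac{100}{81}<3$.

Suppose that $a$ and $b$ first differ at position $q$. All terms with $\min(i,j)<q$ vanish. The term $i=j=q$ has the required sign and absolute value at least $\frac34100^{-q}$. The other terms total at most $\frac94(\frac{100}{81}-1)100^{-q}=\frac{19}{36}100^{-q}$ in absolute value. Therefore
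$$K'(a,b)\operatorname{sgn}(b-a)\ge\tfrac29\,100^{-Q}\ge\tfrac29N^{-7/s}.$$
Take $K=K'/12$, restricted to the first $N$ words. $\square$

**Theorem 4.4.** *For every $n\ge1$,*
$$N_p^{\rm aff}(n,\varepsilon)\ge c_p\,n\,\varepsilon^{-(p-1)+c_p'n^{-1/3}}.$$

*Proof.* Put $m=\lfloor n/(6p)\rfloor$ and $L=2\lfloor n/4\rfloor$. If $m<c_0$, then $n$ is bounded in terms of $p$, and suitable constants make the right side at most 1. So assume $m\ge c_0$.

Take $K$ from Lemma 4.3 with $N=\lceil1/\varepsilon\rceil$, indexed from 0. Put $\eta=c_0^{-1}N^{-c_0m^{-1/3}}$ and $\delta=4p\varepsilon/\eta$. Let $J$ be the set of $j\in\mathbb Z^{p-1}$ with $0\le\delta j_i\le\frac1{16p}$ for all $i$. Then every $j_i<N$, and
$$|J|\ge(16p\delta)^{-(p-1)}\ge c_p\varepsilon^{-(p-1)+c_p'n^{-1/3}}.$$
Take $\lambda^j=\mathbf 1/p$ and, for $i<p$,
$$e_i^j=\tfrac12+\delta j_i,\qquad e_p^j=\tfrac12-\delta\sum_{i<p}j_i,\qquad h_i(j,k)=1+K(j_i,k_i),\qquad h_p=1.$$
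For $j\ne k$,
$$D(j,k)=\frac\delta p\sum_{i<p}K(j_i,k_i)(k_i-j_i)\ge\frac{\delta\eta}p=4\varepsilon,$$
so (4.1) holds.

Let $f_1,\dots,f_m$ span the rows of $K$. Define $x^{k,\omega}\in\mathbb R^n$ by listing the numbers
$$\omega_l,\qquad k_i,\qquad f_s(k_i),\qquad k_if_s(k_i)\qquad(l\le L,\ i<p,\ s\le m)$$
and padding with zeros. This is possible because $L+(2m+1)(p-1)\le n$.

For fixed $i,j,l$, both $h_i(j,k)$ and
$$h_i(j,k)R_i(k,\omega;j,l)=h_i(j,k)e_i^k-D(j,k)+2\varepsilon\omega_l$$
are affine functions of these coordinates. Call them $H_i(\cdot,(j,l))$ and $F_i(\cdot,(j,l))$. Let $X$ be the convex hull of the points $x^{k,\omega}$, and let $g\equiv-1$.

The inequalities $0<F_i<H_i$ and $\frac34\le H_i\le\frac54$ pass from these points to $X$, which gives (b). For (c), take the norm with unit ball $X-X$ on the span of that set, and extend it to $\mathbb R^n$. The Lipschitz constant of an affine function on $X$ then equals its oscillation on $X$.

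By (4.2), the affine function $\sum_{i,l}\lambda_i^j(F_i-e_i^jH_i)(\cdot,(j,l))$ vanishes on $X$. Hence no $x\in X$ has $E(x)<e^j$, and $x^{j,0}$ is weakly efficient. Lemma 4.1 completes the proof. $\square$

In both constructions $0<F_i<H_i$ on the compact set $X$. The data can therefore be altered away from $X$ to meet the sign conditions that [3] imposes on all of $\mathbb R^n$.

**Corollary 4.5.** *For regular problems satisfying (a)–(c) and $0<\varepsilon\le1/32$, the bounds (1.1) hold. In particular:*

1. *$N_2(n,\varepsilon)=\Theta(n\varepsilon^{-(n+1)/(n+2)})$ for all $n\ge1$, with absolute constants.*
2. *For fixed $p\ge2$ and $\varepsilon\to0$, the quantity $N_p(n,\varepsilon)$ has order $n\varepsilon^{-(p-1)}$ if and only if $n=\Omega(\ln(1/\varepsilon))$.*
3. *For fixed $p\ge2$ and $n\ge\ln^3(1/\varepsilon)$, we have $N_p^{\rm aff}(n,\varepsilon)=\Theta(n\varepsilon^{-(p-1)})$.*

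*Proof.* Theorems 3.4 and 4.2 give (1.1), and hence statements 1 and 2. Under the hypothesis of statement 3, $\varepsilon^{c_p'n^{-1/3}}\ge\exp(-c_p')$. Now use Theorem 4.4, Theorem 3.4 and Remark 2.5. $\square$

**Remark 4.6.** A certificate, like a feasible point of the dual in [3], contains at most $p(n+1)$ scenarios. So the same estimates, without the factor $n$, hold for the worst-case number of certificates whose scenarios together are $\varepsilon$-sufficient.

Two questions are not settled here. For $p\ge3$, the saving in the exponent lies between $1/(n+2)$ and $p(p-1)/(2(n+2))$, and we have not found its exact value. For affine problems of fixed dimension, we know only that the saving lies between $1/(n+2)$ and $c_p'n^{-1/3}$.
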